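# A Short Proof of Convexity for Variational Bayesian Inference in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Nickisch and Seeger that the super-Gaussian relaxation of Bayesian inference is convex for all model matrices and data if and only if every site is log-concave. The central step concerns the heights of the Gaussian site bounds, and was originally carried out by differentiating an implicitly defined maximizer. We replace it by one substitution, which displays the height as a supremum of convex functions. The converse is a partial minimization, and the log-determinant is handled by an argument of Barthe. The proof needs neither the differentiability nor the strict convexity assumed in the original.

## 1. Introduction

A common way to approximate the posterior of a generalized linear model is to bound each non-Gaussian site from below by a scaled Gaussian, then optimize the widths. Nickisch and Seeger (2009) showed that this optimization problem is convex for log-concave sites, and that log-concavity cannot be dropped. Their proof has two technical parts: a Hessian computation for a log-determinant, and a longer analysis of the heights of the bounds, based on the implicit function theorem.

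We show that the second part needs almost no work. The height belonging to a penalty $p$ at width $\gamma$ is

$$h(\gamma)=\sup_r\,[\,p(r)-r^2/\gamma\,]=\sup_v\,[\,p(\gamma v)-\gamma v^2\,].$$

If $p$ is convex, the last bracket is convex in $\gamma$ for each $v$, so $h$ is convex. The converse follows from a rule that is already needed for the least squares term of the criterion. For the log-determinant, we reproduce a short argument of Barthe (1998). Together, these prove the whole theorem without differential calculus.

Section 2 sets up the relaxation, states the results and compares the proofs. Examples follow in Section 3, and earlier work is reviewed in Section 4. The Appendix contains complete proofs.

## 2. Inference with Super-Gaussian Sites

Let $\mathbf X\in\mathbb R^{m\times n}$, $\mathbf B\in\mathbb R^{q\times n}$, $\mathbf y\in\mathbb R^m$ and $\sigma>0$, and consider the posterior

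$$P(\mathbf u|\mathcal D)=P(\mathcal D)^{-1}\,\mathcal N(\mathbf y|\mathbf{Xu},\sigma^2\mathbf I)\prod_{i=1}^q t_i(s_i),\qquad \mathbf s=\mathbf{Bu}.$$

We assume throughout that $\ker\mathbf X\cap\ker\mathbf B=\{\mathbf 0\}$, since the determinants below vanish otherwise. A site is *super-Gaussian* if

$$\log t_i(s)=\sigma^{-2}\beta_i s+g_i(\sigma^{-2}s^2),$$

where $\beta_i\in\mathbb R$ and $g_i:[0,\infty)\to\mathbb R$ is continuous, convex and strictly decreasing. This includes the sites of Nickisch and Seeger (2009), who require $g_i$ to be strictly convex. Continuity at $0$ is implicit in their representation of $t_i$ as a maximum of Gaussians.

Define the *penalty* and the *height* of a site by

$$p_i(r):=-2g_i(r^2),\qquad h_i(\gamma):=\sup_{r\in\mathbb R}\,[\,p_i(r)-r^2/\gamma\,],\quad\gamma>0. \tag{1}$$

Equivalently, $h_i(\gamma)=-\inf_{x\ge0}[x/\gamma+2g_i(x)]$. The value $+\infty$ is allowed, with the usual meaning of convexity.

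Since $-2\log t_i(\sigma r)$ and $p_i(r)$ differ by a linear function, $t_i$ is log-concave exactly when $p_i$ is convex. It is enough to check this on $(0,\infty)$, because $p_i(r)=p_i(|r|)$ and $p_i$ is continuous and increasing on $[0,\infty)$.

### 2.1. Convexity of the Relaxation

By (1), $p_i(r)\le r^2/\gamma_i+h_i(\gamma_i)$ for every width $\gamma_i>0$. Using this bound at each site and integrating over $\mathbf u$ gives $P(\mathcal D)\ge(2\pi\sigma^2)^{(n-m)/2}e^{-\phi(\boldsymbol\gamma)/2}$, where

$$\phi(\boldsymbol\gamma):=\log|\mathbf A|+h(\boldsymbol\gamma)+\min_{\mathbf u}R(\mathbf u,\boldsymbol\gamma). \tag{2}$$

Here $|\cdot|$ denotes the determinant, $h(\boldsymbol\gamma):=\sum_i h_i(\gamma_i)$, $\boldsymbol\Gamma:=\operatorname{diag}\boldsymbol\gamma$, and

$$\mathbf A:=\mathbf X^\top\mathbf X+\mathbf B^\top\boldsymbol\Gamma^{-1}\mathbf B,\qquad R:=\sigma^{-2}\left(\|\mathbf y-\mathbf{Xu}\|^2+\mathbf s^\top\boldsymbol\Gamma^{-1}\mathbf s-2\boldsymbol\beta^\top\mathbf s\right).$$

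The relaxation consists of minimizing $\phi$ over $(0,\infty)^q$. The first two theorems below are numbered as in (Nickisch & Seeger, 2009), and the third is the conclusion drawn there.

**Theorem 1** *Let $f_1,\dots,f_q$ be positive functions on intervals, with each $\log f_i$ convex, and write $f(\boldsymbol\gamma)=(f_i(\gamma_i))_i$. Then*

$$\boldsymbol\gamma\mapsto\log\left|\mathbf X^\top\mathbf X+\mathbf B^\top(\operatorname{diag}f(\boldsymbol\gamma))\mathbf B\right|$$

*is convex.*

The choice $f_i(\gamma_i)=1/\gamma_i$ covers the first term of (2). The proof in the Appendix writes the determinant as a sum of log-convex functions.

**Theorem 2** *Let $t_i$ be super-Gaussian.*

*(a) The height $h_i$ is convex if and only if $t_i$ is log-concave.*

*(b) If $p_i''(r_0)$ exists and is negative at some $r_0>0$, then $h_i$ is not convex on any open interval containing $\gamma_0:=2r_0/p_i'(r_0)$.*

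Part (a) is the characterization. Part (b) recovers the local form of the original converse, since its hypothesis says that $(\log t_i)''(\sigma r_0)>0$. Derivatives appear only in this part.

**Theorem 3** *Let $t_1,\dots,t_q$ be super-Gaussian. If all of them are log-concave, then $\phi$ is convex for every $\mathbf X$, $\mathbf B$, $\mathbf y$. If one of them is not, take any $\mathbf X$ of full column rank, any $\mathbf y$ and any $\mathbf B_0\in\mathbb R^{q\times n}$. Then $\phi$ is not convex for $\mathbf B=\varepsilon\mathbf B_0$ and all sufficiently small $\varepsilon>0$.*

Nickisch and Seeger (2009) assert that such non-convex instances exist, without writing down a construction.

### 2.2. Properties of the Proof

We use the Cauchy–Binet formula, Hölder's inequality for finite sums, the existence of supporting lines for a convex function of one variable, and two rules that follow directly from the definition of convexity (Boyd & Vandenberghe, 2004, Sect. 3.2):

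- **(S)** A pointwise supremum of convex functions is convex.
- **(M)** If $F(a,b)$ is jointly convex on a product of convex sets and $\min_bF(a,b)$ is finite for each $a$, then this minimum is convex in $a$.

By (S), the function $r^2/\gamma=\sup_v[2vr-\gamma v^2]$ is jointly convex in $(r,\gamma)$ for $\gamma>0$.

| step | Nickisch & Seeger (2009) | this paper |
|---|---|---|
| $t_i$ log-concave $\Rightarrow$ $h_i$ convex | separate the widths with maximizer $0$; apply the implicit function theorem; show that the maximizer increases; compute $h_i'$ and show that it is monotone | substitute $r=\gamma v$, then (S) |
| converse | show that every point is a maximizer for some width; reuse the analysis of $h_i'$ | a supporting line, then (M) |
| log-determinant | second differential, reduced to a matrix inequality that is proved variationally | Cauchy–Binet and Hölder (Barthe, 1998) |
| least squares term | (M) | unchanged |

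The main saving is in the first row. No maximizer is selected, so its existence, uniqueness, smoothness and behaviour at the boundary never have to be examined.

## 3. Examples

For a Laplace site, $p(r)=2\tau|r|$, and the substitution gives $h(\gamma)=\gamma\sup_v[2\tau|v|-v^2]=\tau^2\gamma$. For a Bernoulli site, $p(r)=2\log(2\cosh(\tau r/2))$ is convex, so $h$ is convex, and no closed form is needed.

The Huber penalty equals $r^2$ for $|r|\le1$ and $2|r|-1$ otherwise. Its $g$ is neither strictly convex nor twice differentiable, so it lies outside the original hypotheses. Theorem 2 applies, and indeed $h(\gamma)=\max\{\gamma-1,0\}$.

The condition in Theorem 3 concerns the sites, and cannot be replaced by log-concavity of one particular posterior. Take $n=m=q=1$, $X=B=\sigma=1$, $y=0$ and $t(s)=1/(1+s^2)$. The negative log posterior has second derivative $(u^4+3)/(1+u^2)^2>0$. However, for $\gamma\ge1/2$,

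$$\phi(\gamma)=\log(1+1/\gamma)+2\log(2\gamma)-2+1/\gamma .$$

This tends to $+\infty$ sublinearly, so it is not convex.

## 4. Related Work

The relaxation is due to Jaakkola (1997), Girolami (2001) and Palmer et al. (2006). The convexity characterization, the decomposition (2) and the treatment of $\min_{\mathbf u}R$ are from Nickisch and Seeger (2009). Their journal version (Seeger & Nickisch, 2011) retains the assumptions of strict convexity and twice continuous differentiability.

Barthe (1998, Proposition 6 of the arXiv version) proves that $\log|\sum_i e^{x_i}\mathbf v_i\mathbf v_i^\top|$ is convex in $\mathbf x$, using Cauchy–Binet and Cauchy–Schwarz. Our proof of Theorem 1 is his argument, and we claim no novelty for it. The shortest earlier route to the full result that we know of combines it with the original proof of Theorem 2. Our contribution is to replace that remaining part.

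The ingredients of the replacement have precedents. Writing a penalty as a minimum of quadratics is the half-quadratic construction of Geman and Reynolds (1992), whose convexity after a change of auxiliary variable was studied by Idier (2001). Seeger and Nickisch (2011) and Ko and Seeger (2012, Sect. 3.3) apply (M) to such minima to show that their inner loop penalties are convex. We use the same observation for the converse in Theorem 2.

The supremum (1) is also a Hopf–Lax formula with time $\gamma$, and $v=r/\gamma$ is the usual velocity variable of that theory. For convex $p$ with conjugate $p^*$, Hopf's formula (see Bardi & Evans, 1984) reads $h(\gamma)=\sup_w[\gamma w^2/4-p^*(w)]$, which also shows convexity. Poon and Peyré (2021, Theorem 1) give a dual formula of this kind for norms. That route needs biconjugation, an exchange of suprema and a quadratic maximization, all of which the substitution avoids. We are not aware of an earlier use of the substitution to prove Theorem 2.

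## 5. Discussion

Each term of the variational criterion is convex for an elementary reason. The first is the logarithm of a sum of log-convex functions, the second is a supremum of convex functions, and the third is a partial minimum of a jointly convex function. The proof also separates the roles of the hypotheses. Log-concavity alone makes the heights convex. Super-Gaussianity makes the site bounds tight, and is used only for the converse.

## Appendix

### Proof of Theorem 1

Stack $\mathbf X$ on top of $\mathbf B$ to form a matrix $\mathbf C$ of rank $n$. Let $\mathbf w(\boldsymbol\gamma)=(1,\dots,1,f_1(\gamma_1),\dots,f_q(\gamma_q))$, with $m$ ones. For a set $S$ of $n$ row indices, let $\mathbf C_S$ be the corresponding square submatrix. By the Cauchy–Binet formula, the determinant in the theorem is

$$\left|\mathbf C^\top(\operatorname{diag}\mathbf w)\mathbf C\right|=\sum_S a_S(\boldsymbol\gamma),\qquad a_S(\boldsymbol\gamma):=|\mathbf C_S|^2\prod_{j\in S}w_j(\boldsymbol\gamma).$$

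Discard the terms with $|\mathbf C_S|=0$. At least one term remains, and each remaining $\log a_S$ is a sum of convex functions. For $\boldsymbol\gamma=\lambda\boldsymbol\gamma'+(1-\lambda)\boldsymbol\gamma''$ with $0<\lambda<1$, this and Hölder's inequality give

$$\sum_Sa_S(\boldsymbol\gamma)\le\sum_Sa_S(\boldsymbol\gamma')^{\lambda}a_S(\boldsymbol\gamma'')^{1-\lambda}\le\Big(\sum_Sa_S(\boldsymbol\gamma')\Big)^{\lambda}\Big(\sum_Sa_S(\boldsymbol\gamma'')\Big)^{1-\lambda}.$$

Take logarithms. ∎

### Proof of Theorem 2

The index $i$ is omitted.

*(a)* Suppose that $p$ is convex. For each $\gamma>0$, the map $v\mapsto\gamma v$ is a bijection of $\mathbb R$, so

$$h(\gamma)=\sup_{v\in\mathbb R}\,[\,p(\gamma v)-\gamma v^2\,].$$

For fixed $v$, the first term is convex in $\gamma$ and the second is linear. By (S), $h$ is convex.

For the converse, fix $r>0$ and take a supporting line of $g$ at $r^2$. Its slope is negative because $g$ is strictly decreasing, so we may write it as $-1/(2\gamma_r)$ with $\gamma_r>0$. The support inequality $g(z^2)\ge g(r^2)-(z^2-r^2)/(2\gamma_r)$ rearranges to

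$$p(z)-z^2/\gamma_r\le p(r)-r^2/\gamma_r\qquad\text{for all }z\in\mathbb R. \tag{3}$$

Thus $h(\gamma_r)$ is finite, and the bound $p(r)\le r^2/\gamma+h(\gamma)$ is an equality at $\gamma=\gamma_r$. Hence

$$p(r)=\min_{\gamma\in I}\,[\,r^2/\gamma+h(\gamma)\,]\qquad\text{for any interval }I\subseteq(0,\infty)\text{ containing }\gamma_r. \tag{4}$$

Take $I=(0,\infty)$. If $h$ is convex, the bracket is jointly convex in $(r,\gamma)$. By (M), $p$ is convex on $(0,\infty)$, so $t$ is log-concave.

*(b)* Since $p''(r_0)$ exists, $p'$ exists near $r_0$ and is continuous at $r_0$. For $r$ near $r_0$, (3) gives $p'(r)=2r/\gamma_r>0$, so $\gamma_r\to\gamma_0$ as $r\to r_0$. Suppose that $h$ is convex on an open interval $I$ containing $\gamma_0$. Then (4) holds with this $I$ for all $r$ near $r_0$. By (M), $p$ is convex near $r_0$, contradicting $p''(r_0)<0$. ∎

### Proof of Theorem 3

Suppose that all sites are log-concave. The first two terms of (2) are convex by Theorems 1 and 2(a). The function $R$ is jointly convex, because each $s_i^2/\gamma_i$ is jointly convex and $\mathbf s$ is linear in $\mathbf u$. So the third term is convex by (M).

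Now suppose that $t_i$ is not log-concave. By Theorem 2(a), $h_i$ is not convex. Fix the other widths at values where their heights are finite, which exist by (3). This gives three collinear points at which $h$ strictly violates the convexity inequality. Completing the square in $R$ yields

$$\phi(\boldsymbol\gamma)=h(\boldsymbol\gamma)+\Big[\log|\mathbf A|+\sigma^{-2}\big(\|\mathbf y\|^2-\mathbf c^\top\mathbf A^{-1}\mathbf c\big)\Big],\qquad\mathbf c:=\mathbf X^\top\mathbf y+\mathbf B^\top\boldsymbol\beta .$$

Put $\mathbf B=\varepsilon\mathbf B_0$ and let $\varepsilon\to0$. For each $\boldsymbol\gamma$, the matrix $\mathbf A$ tends to the invertible matrix $\mathbf X^\top\mathbf X$, and $\mathbf c$ tends to $\mathbf X^\top\mathbf y$. The bracket therefore tends to the same finite constant at all three points, so the violation carries over to $\phi$ for all small $\varepsilon$. ∎

## References

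Bardi, M., & Evans, L. C. (1984). On Hopf's formulas for solutions of Hamilton-Jacobi equations. *Nonlinear Analysis*, *8*, 1373–1381.

Barthe, F. (1998). On a reverse form of the Brascamp-Lieb inequality. *Inventiones Mathematicae*, *134*, 335–361. arXiv:math/9705210.

Boyd, S., & Vandenberghe, L. (2004). *Convex optimization*. Cambridge University Press.

Geman, D., & Reynolds, G. (1992). Constrained restoration and the recovery of discontinuities. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *14*, 367–383.

Girolami, M. (2001). A variational method for learning sparse and overcomplete representations. *Neural Computation*, *13*, 2517–2532.

Idier, J. (2001). Convex half-quadratic criteria and interacting auxiliary variables for image restoration. *IEEE Transactions on Image Processing*, *10*, 1001–1009.

Jaakkola, T. (1997). *Variational methods for inference and estimation in graphical models*. Doctoral dissertation, Massachusetts Institute of Technology.

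Ko, Y. J., & Seeger, M. (2012). Large scale variational Bayesian inference for structured scale mixture models. *International Conference on Machine Learning 29*. arXiv:1206.6437.

Nickisch, H., & Seeger, M. (2009). Convex variational Bayesian inference for large scale generalized linear models. *International Conference on Machine Learning 26*.

Palmer, J., Wipf, D., Kreutz-Delgado, K., & Rao, B. (2006). Variational EM algorithms for non-Gaussian latent variable models. *Advances in Neural Information Processing Systems 18* (pp. 1059–1066).

Poon, C., & Peyré, G. (2021). Smooth bilevel programming for sparse regularization. *Advances in Neural Information Processing Systems 34*. arXiv:2106.01429.

Seeger, M., & Nickisch, H. (2011). Large scale Bayesian inference and experimental design for sparse linear models. *SIAM Journal on Imaging Sciences*, *4*, 166–199. Preprint version: arXiv:0810.0901.
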